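# A Staircase of Lower Bounds for Comparison-Based Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many triplet comparisons (*is $x_i$ nearer to $x_j$ or to $x_k$?*) a classifier needs when they are sampled at random and the metric is unknown. Perrot and von Luxburg showed that, with $n$ training examples, TripletBoost and similar voting methods abstain unless they receive $\Omega(n\sqrt n)$ triplets. They asked for a bound in terms of accuracy. We prove one that holds for every algorithm, and we match it.

Suppose that the nearest $\rho$-fraction of the population around each point shares its label. For fixed $\rho<1/2$, the threshold is $n^{2-1/\ell}$ triplets, where $\ell=\lfloor \pi/(2\arcsin\sqrt\rho)\rfloor-1$. Below it, every learner has worst-case error tending to $1/2$. Above it, an efficient rule has vanishing error, even with noisy triplets. In particular, $n\sqrt n$ is the right order exactly when $\sin^2(\pi/8)<\rho\le 1/4$. For $1/n\ll\rho\le1/\log^2n$, the threshold is $n^2/(\rho\log^2(n\rho))$. The hard instances are built from Uhrig's pulse sequence in quantum control.

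## 1 Introduction

A comparison-based learner sees neither coordinates nor distances. It is only told, for some triples of objects, which of two references is nearer to an anchor. If it may choose the triples, it can imitate nearest neighbour search and random forests (Haghiri et al., 2017, 2018). We are concerned with the passive setting, where the triples are drawn at random.

Perrot and von Luxburg (2019) introduced TripletBoost for passive classification in general metric spaces. They also proved that a family of voting methods, including theirs, needs $\Omega(n\sqrt n)$ triplets in order not to abstain. They left open the number of triplets that is necessary, or sufficient, for accurate predictions.

Bounds are known for several neighbouring tasks. Exact recovery of all comparisons takes $\Omega(n^3)$ passive triplets (Jamieson and Nowak, 2011). Predicting most comparisons takes $O(Dn\log n)$ triplets in $\mathbb R^D$ (Jain et al., 2016), and $\Theta(n^2)$ for arbitrary distances and query distributions (Alon et al., 2024; see Arvanitakis et al., 2026, for margins). These lower bounds do not apply to a classifier, which need not predict comparisons. Indeed, $O(n\log^2n)$ triplets recover a fixed number of planted clusters, provided that a within-cluster pair beats a between-cluster pair with probability bounded above $1/2$ (Perrot et al., 2020). One might therefore hope that almost linearly many triplets suffice whenever the nearest neighbour rule works well.

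We show that this hope fails, and determine by how much. We consider distributions in which every point is the centre of a ball of mass at least $\rho$ containing only its own label. Given distances, $O(1/\rho)$ examples are enough to learn them. With passive triplets, the threshold climbs through the values $n,\ n^{3/2},\ n^{5/3},\ n^{7/4},\dots$ as $\rho$ decreases, and the jumps occur exactly at $\sin^2(\pi/6),\ \sin^2(\pi/8),\ \sin^2(\pi/10),\dots$ We also find the threshold up to constant factors when $\rho$ shrinks with $n$. We know of no earlier superlinear lower bound for this problem that covers all learners.

Several ingredients come from elsewhere. The hard instances use the pulse times of Uhrig (2007) and a cancellation theorem of Yang and Liu (2008), inside a planted model of the kind used by Ghoshdastidar et al. (2019) and Perrot et al. (2020). The matching algorithm, TreeVote, uses an orthogonality property of Chebyshev polynomials that goes back to Korkine and Zolotareff (1873). Moment matching and polynomial estimators are familiar from support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019). Here matching moments is not enough, because the learner sees the joint ordering of several labelled examples. Uhrig's sequence matches the laws of all these orderings at once.

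## 2 The TreeVote Algorithm

We use the model of Perrot and von Luxburg (2019). Let $(\mathcal X,d)$ be an unknown separable metric space and $\mathcal D$ a distribution on $\mathcal X\times\{-1,+1\}$. A test example $(x_0,y_0)$ and training examples $(x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, are drawn independently from $\mathcal D$.

A *question* consists of an anchor $i\in\{0,\dots,n\}$ and a pair $\{a,b\}\subseteq[n]\setminus\{i\}$. It asks which of $x_a,x_b$ is nearer to $x_i$, with ties broken by index. Each question is answered independently with probability $p$. Each answer is wrong independently with a known probability $\nu<1/2$. We put $\kappa=1-2\nu$ and call
$$m=pn^3/2$$
the number of triplets. The learner sees $y_1,\dots,y_n$ and the answers, and must predict $y_0$.

We call $\mathcal D$ **$\rho$-pure** if, for almost every $(x,y)$, some closed ball $B$ centred at $x$ satisfies
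$$\mathcal D(B\times\{y\})\ge\rho\qquad\text{and}\qquad\mathcal D(B\times\{-y\})=0.$$
This is the noise-free case of the effective interior of Chaudhuri and Dasgupta (2014). Under it, the nearest neighbour rule has error at most $(1-\rho)^n$. We study the minimax error
$$R(n,p,\rho)=\inf_{\text{learners}}\ \sup_{(\mathcal X,d),\ \rho\text{-pure }\mathcal D}\ \mathbb P[\hat y\ne y_0].$$
Learners may be randomized, know $n,p,\nu,\rho$, and have unlimited computation. Logarithms are natural, $(n)_j=n(n-1)\cdots(n-j+1)$, and
$$\rho_\ell=\sin^2\frac{\pi}{2\ell+2},\qquad\text{so that}\qquad\frac1{(\ell+1)^2}\le\rho_\ell\le\frac{\pi^2}{4(\ell+1)^2}.\tag{1}$$

### 2.1 Tree Classifiers

The answered questions with anchor $0$ form a random graph $G$ on $[n]$ with edge probability $p$. Write $b\prec a$ if $x_b$ comes before $x_a$ in order of distance from $x_0$. Set $Z_{ab}=0$ if $\{a,b\}\notin G$, and otherwise
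$$Z_{ab}=\frac{\mathbb I[\text{the answer says }b\prec a]-\nu}{p\kappa}.$$
Given the examples, $\mathbb E Z_{ab}=\mathbb I[b\prec a]$.

Let $\mathcal T_j$ be the set of rooted trees with $j$ edges and vertices in $[n]$. The *tree classifier* of $\tau\in\mathcal T_j$ is
$$h_\tau=y_{\mathrm{root}(\tau)}\prod_{a\text{ parent of }b\text{ in }\tau}Z_{ab}.$$
It abstains, that is, it equals $0$, unless all edges of $\tau$ lie in $G$.

### 2.2 TreeVote

> **Algorithm 1: TreeVote of order $\ell$**
>
> **Input:** the training labels, the answers with anchor $0$, and an integer $1\le\ell<n$.
>
> 1. Compute the averages $M_0,\dots,M_\ell$ (Equation (2)).
> 2. Compute the weights $q_0,\dots,q_\ell$ (Equation (3)).
> 3. **Return** the sign of $Q=\sum_{j=0}^\ell q_jM_j$.

**Averaging the tree classifiers.** We set
$$M_j=\frac1{(n)_{j+1}}\sum_{\tau\in\mathcal T_j}h_\tau.\tag{2}$$
For $u\in((r-1)/n,r/n]$, let $\phi(u)$ be the label of the $r$-th nearest training example. We will see that $M_j$ estimates $\int_0^1\phi(u)u^j\,du$.

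**Choosing the weights.** With $\xi_k=\sin^2\frac{k\pi}{2\ell+4}$, we take
$$q(u)=\sum_{j=0}^\ell q_ju^j=\prod_{k=2}^{\ell+1}(\xi_k-u).\tag{3}$$
Exactly half of the integral of $|q|$ over $[0,1]$ comes from $[0,\rho_{\ell+1}]$. Any larger group of nearest neighbours with a common label therefore outweighs all other examples.

**Filtering the training set.** When $\rho$ is very small, we first shrink the training set in rounds, in the spirit of multistage sorting (Mao et al., 2018). A *halving round* acts on a set $S\subseteq[n]$ of size $z$. It draws a uniform subset $P\subseteq S$ of $h=\lceil\sqrt{z/p}\,\rceil$ pivots and gives each $a\in S\setminus P$ the score $\frac1h\sum_{b\in P}Z_{ab}$. It keeps the $\lfloor z/2\rfloor$ non-pivots with the lowest scores. Only Theorem 4 uses this step.

**Cost of a prediction.** Our guarantee for Algorithm 1 depends on $p$ only through $\min(1,np)$, so we may discard answers at random to make $np\le1$. The sum (2) then has at most $ne^j$ non-zero terms in expectation. This is linear in $n$ for fixed $\ell$ and polynomial for $\ell=O(\log n)$.

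## 3 Theoretical Analysis

We first bound the error of TreeVote (Theorem 1). We then prove our main result, a lower bound for all learners (Theorem 2). The two bounds meet for every fixed $\rho$ (Theorem 3). With filtering, they also meet when $\rho$ is small (Theorem 4).

### 3.1 Guarantee for TreeVote

**Theorem 1 (Error of TreeVote).** *Let $\rho_{\ell+1}<\rho\le\rho_\ell$. On every $\rho$-pure distribution, TreeVote of order $\ell$ satisfies*
$$\mathbb P[\hat y\neq y_0]\le\frac{8}{n(\rho-\rho_{\ell+1})^2}\left(\frac{2880}{\kappa^2\min(1,np)}\right)^{\ell}.$$

*Proof.* See Appendix B. ∎

Merging classes preserves purity. A one-against-all reduction therefore handles any finite label set, at the cost of multiplying the error by the number of labels.

### 3.2 Lower Bound for All Learners

The next theorem shows that, when $\rho\le\rho_\ell$, components of $G$ with at most $\ell$ vertices can be made to carry no information about $y_0$.

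**Theorem 2 (Lower bound on the error of any learner).** *Let $\ell\ge1$ and $0<\rho\le\rho_\ell$ with $\rho<1/2$. Put $\delta=\rho/\rho_\ell$ and $\varepsilon=\delta n\,(e\delta np)^\ell$.*

1. *We have $R(n,p,\rho)\ge(1-\varepsilon)/2$.*
2. *Suppose the learner is also told, for all distinct $i,a\in[n]$, whether $x_i$ is nearer to $x_0$ or to $x_a$. The minimax error is still at least $(1-\delta)(1-\varepsilon)/2$.*

*Both claims hold even if $\nu=0$, the learner knows all distances between training examples, and $\mathcal D$ is uniform on a finite labelled subset of a Euclidean space.*

*Proof.* See Appendix C. ∎

### 3.3 Thresholds on the Number of Triplets

**Theorem 3 (The staircase).** *Fix $\nu<1/2$ and $0<\rho<1/2$. Let $\ell$ be the integer with $\rho_{\ell+1}<\rho\le\rho_\ell$. As $n\to\infty$,*
$$R(n,p,\rho)\longrightarrow\begin{cases}1/2&\text{if } m/n^{2-1/\ell}\to0,\\[2pt] 0&\text{if } m/n^{2-1/\ell}\to\infty.\end{cases}$$

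*Proof.* We have $n(np)^\ell=(2m/n^{2-1/\ell})^\ell$. Apply Theorems 1 and 2, and note that a coin flip has error $1/2$. ∎

The first steps are as follows.

| Purity | Threshold |
|---|---|
| $1/4<\rho<1/2$ | $n$ |
| $0.146\ldots<\rho\le1/4$ | $n^{3/2}$ |
| $0.095\ldots<\rho\le0.146\ldots$ | $n^{5/3}$ |
| $0.066\ldots<\rho\le0.095\ldots$ | $n^{7/4}$ |

For $\rho$ in the interior of a step, the second claim of Theorem 2 shows that vanishing error has the same threshold when the test example may also serve as a reference.

The first row is consistent with the bound of Perrot and von Luxburg. They assume that a pair of references gets weight zero unless it occurs in a training triplet, and TreeVote does not obey this restriction. In the second row, their order $n\sqrt n$ is optimal among all learners. However, the voting methods they consider cannot attain it.

**Example 1.** *Take the uniform distribution on the four points $(2\sigma_1,\sigma_2)\in\mathbb R^2$, where $\sigma_1,\sigma_2\in\{-1,+1\}$, with labels $\sigma_1\sigma_2$. It is $1/4$-pure. For all $n$ and $p$, every weighted vote of triplet classifiers, including TripletBoost, has error at least $1/4$ on it.*

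*Proof.* See Appendix D. ∎

The staircase reaches order $n^2$ when $\rho$ is about $1/\log^2n$. From there on, the critical sampling probability depends only on $n\rho$.

**Theorem 4 (Small neighbourhoods).** *Let $\rho\le1/\log^2n$ and $K=n\rho\ge e^2$. Put $\omega=pK\log^2K$.*

1. *If $\omega\le e^{-3}$, then $R(n,p,\rho)\ge\frac12-\frac{28\log^2K}{K}$.*
2. *Halving rounds followed by TreeVote give $R(n,p,\rho)\le C(\omega^{-1/2}+K^{-1/2})$, where $C$ depends only on $\nu$.*

*Thus, when $n\rho\to\infty$, the threshold is $n^2/(\rho\log^2(n\rho))$ triplets.*

*Proof.* See Appendix E. ∎

Appendix A treats the values of $\rho$ between Theorems 3 and 4.

## 4 Conclusion

We determined how many passive triplets are needed to classify $\rho$-pure distributions. The exponent $3/2$ found by Perrot and von Luxburg is the second in an infinite sequence of exact exponents that approaches $2$. For instance, at $\rho=0.01$ the nearest neighbour rule is accurate with a few hundred examples, while every passive learner needs order $n^{27/14}$ triplets in the worst case.

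These are minimax statements. The hard distributions depend on $n$, and their dimension grows with $n$. Our upper bounds assume that the noise rate of the triplets is known. It remains open how the steps move when the dimension is bounded, or when the balls contain only a majority of the correct label.

## A Discussion of Theorems 3 and 4

Let $m^*$ be the infimum of the values of $m$ for which $R\le1/4$. Suppose that $n$ is large, $1/\log^2n\le\rho<1/2$, and $\rho_{\ell+1}<\rho\le\rho_\ell$. Then, with constants depending only on $\nu$,
$$c\,n^{2-1/\ell}\le m^*\le C\,n^{2-1/(\ell+1)}.$$
The left inequality follows from Theorem 2, since $\varepsilon<1/2$ when $np<n^{-1/\ell}/(2e)$.

For the right inequality, apply Theorem 1 with order $\ell+1$ and purity $\rho_{\ell+1}$. Since $\rho_{\ell+1}-\rho_{\ell+2}$ has order $\ell^{-3}$, the error is at most $\frac1{4n}(C'/\min(1,np))^{\ell+1}$. If $C'n^{-1/(\ell+1)}\le1$, take $np$ equal to this number. Otherwise $n^2\le C'n^{2-1/(\ell+1)}$, and Theorem 4 at purity $1/\log^2n$ shows that $O(n^2)$ triplets suffice.

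Both $1/\ell$ and $1/(\ell+1)$ equal $2\sqrt\rho/\pi+O(\rho)$. Hence $m^*=\Theta(n^{2-2\sqrt\rho/\pi})$ throughout the range $1/\log^2n\le\rho\le1/\log n$.

## B Proof of Theorem 1

The upper and lower bounds both rest on the function $s_\ell$ on $[0,1]$ defined by
$$s_\ell\big(\sin^2(\theta/2)\big)=\operatorname{sign}\sin((\ell+1)\theta),\qquad 0\le\theta\le\pi.$$
It equals $1$ on $(0,\rho_\ell)$, and its sign changes are Uhrig's pulse times. The next lemma and its Fourier argument are due to Yang and Liu (2008). We include a proof.

**Lemma 1 (Cancellation).** *If $1\le k\le\ell$ and $J\subseteq[k]$ has odd size, then*
$$\int_{0<u_1<\dots<u_k<1}\ \prod_{i\in J}s_\ell(u_i)\,du=0.$$

*Proof.* Let $L=\ell+1$, $\psi(t)=\operatorname{sign}\sin(Lt)$ and $c_i=|J\cap[i]|$. Define functions on $\mathbb R$ by $F_0=1$ and
$$F_i(\theta)=\frac12\int_0^\theta F_{i-1}(t)\,\psi(t)^{\mathbb I[i\in J]}\sin t\,dt.$$
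The integral in the lemma is $F_k(\pi)$.

We show by induction that $F_i$ is $2\pi$-periodic, that $F_i(-\theta)=(-1)^{c_i}F_i(\theta)$, and that its Fourier coefficients vanish outside
$$\Lambda_i=c_iL+2L\mathbb Z+\{-i,\dots,i\}.$$
This holds for $i=0$. Since $\psi(t+\pi/L)=-\psi(t)$, the frequencies of $\psi$ lie in $L+2L\mathbb Z$. Frequencies add under multiplication, so those of the integrand defining $F_i$ lie in $\Lambda_i$.

- If $c_i$ is even, the integrand is odd and has mean zero. So $F_i$ is periodic and even. Integration adds at most the frequency $0$, which belongs to $\Lambda_i$.
- If $c_i$ is odd, the integrand is even. It has mean zero because $i<L$ implies $0\notin\Lambda_i$. So $F_i$ is periodic and odd, and it has no constant term.

Finally, $F_k$ is odd and $2\pi$-periodic, so $F_k(\pi)=F_k(-\pi)=-F_k(\pi)$. ∎

We next analyse TreeVote for fixed examples, so that only the answers are random.

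**Lemma 2 (Fixed ranking).** *Let $0<g\le1$ and $\alpha=\rho_{\ell+1}+g(\rho_\ell-\rho_{\ell+1})$. Suppose that the $\lceil\alpha n\rceil$ nearest training examples have label $y$. Then*
$$\mathbb P[yQ\le0]\le\frac{28}{g^2n}\left(\frac{2880}{\kappa^2\min(1,np)}\right)^\ell.$$

*Proof.* We may assume $n\ge2\ell$, since otherwise the bound exceeds $1$. Put $B=45/(\kappa^2\min(1,np))$.

**Signal.** Apply Lemma 1 to $s_{\ell+1}$ with $k=j+1$ and $J=\{k\}$. It gives $\int_0^1s_{\ell+1}(u)u^j\,du=0$ for $0\le j\le\ell$, and hence $\int_0^1s_{\ell+1}\,q=0$. The product $s_{\ell+1}\,q$ equals $q$ on $(0,\xi_1)$ and $-|q|$ on $(\xi_1,1)$. Therefore
$$\int_0^{\xi_1}q=\int_{\xi_1}^1|q|.$$
We have $\xi_1=\rho_{\ell+1}<\alpha\le\rho_\ell<\xi_2$, and $q$ is positive and decreasing on $[0,\xi_2)$. Since $\phi=y$ on $(0,\alpha]$,
$$y\int_0^1\phi q\ \ge\ \int_0^\alpha q-\int_\alpha^1|q|\ =\ 2\int_{\xi_1}^\alpha q\ \ge\ 2g(\rho_\ell-\xi_1)\,q(\rho_\ell).$$
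For $u=\sin^2(\theta/2)$, the factorization of the Chebyshev polynomial of the second kind reads
$$(\xi_1-u)\,q(u)=4^{-\ell-1}\,\frac{\sin((\ell+2)\theta)}{\sin\theta}.$$
At $u=\rho_\ell$ we have $\theta=\pi/(\ell+1)$, and the fraction equals $-1$. It follows that
$$y\int_0^1\phi q\ \ge\ \tfrac12\,g\,4^{-\ell}.\tag{4}$$

**Bias.** The mean of $h_\tau$ is $y_{\mathrm{root}(\tau)}$ if every child precedes its parent in $\prec$, and $0$ otherwise. A given set of $j+1$ vertices carries exactly $j!$ such trees: the farthest vertex is the root, and the $i$-th farthest has $i-1$ possible parents. So $(r-1)_j$ such trees have the $r$-th nearest example as their root, and
$$\mathbb EM_j=\frac1n\sum_{r=1}^n\phi(r/n)\prod_{i=1}^j\frac{\max(r-i,0)}{n-i}.$$
The $i$-th factor lies in $[0,1]$ and in $[(r-i)/n,r/n]$. It is thus within $i/n$ of every $u\in((r-1)/n,r/n]$. This gives
$$\Big|\,\mathbb EM_j-\int_0^1\phi(u)u^j\,du\,\Big|\le j^2/n.\tag{5}$$

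**Variance.** Cayley's formula and the inequality $(j+1)^j/(j+1)!\le e^j$ give
$$|\mathcal T_j|=\binom n{j+1}(j+1)^j\le(n)_{j+1}\,e^j.\tag{6}$$
Trees with no common undirected edge have independent classifiers. If $\tau,\tau'\in\mathcal T_j$ share exactly $t\ge1$ edges, then
$$|\operatorname{Cov}(h_\tau,h_{\tau'})|\le(p\kappa)^{-2j}p^{2j-t}+1\le2\kappa^{-2j}p^{-t}.$$

Fix $\tau$ and $t$ of its edges. We count the trees $\tau'\in\mathcal T_j$ containing these edges. The edges cover at least $t+1$ vertices. As $j\le n/2$, there are at most $\binom n{j-t}$ choices for the remaining vertices of $\tau'$.

A spanning forest on $v$ vertices with component sizes $n_1,\dots,n_c$ extends to exactly $v^{c-2}\prod_in_i$ trees (Moon, 1970). Here $v=j+1$, $c=j+1-t$, and $\prod_i n_i\le\prod_i2^{n_i-1}=2^t$. Including the choice of a root, the number of trees $\tau'$ is at most
$$\binom n{j-t}(j+1)^{j-t}\,2^t\le n^{j-t}e^{j+1}2^t.$$
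Using (6) and $(n)_{j+1}\ge n(n/2)^j$, we obtain
$$\operatorname{Var}M_j\le\frac{2e^{2j+1}}{\kappa^{2j}(n)_{j+1}}\sum_{t=1}^j\binom jt n^{j-t}\Big(\frac2p\Big)^t\le\frac{2e}n\left(\frac{2e^2}{\kappa^2}\Big(1+\frac2{np}\Big)\right)^j\le\frac{6B^j}n.\tag{7}$$

**Conclusion.** By (5) and (7), each $M_j$ has mean squared error at most $7B^\ell/n$. Also $\sum_j|q_j|=\prod_{k=2}^{\ell+1}(1+\xi_k)\le2^\ell$. The triangle inequality in $L^2$ yields
$$\mathbb E\Big(Q-\int_0^1\phi q\Big)^2\le\frac{7(4B)^\ell}n.$$
By (4) and Markov's inequality, $\mathbb P[yQ\le0]\le28(64B)^\ell/(g^2n)$. ∎

*Proof of Theorem 1.* Let $\gamma=\rho-\rho_{\ell+1}$ and $\alpha=\rho-\gamma/2$. Given the test example, the number of training examples in its pure ball is binomial with mean at least $\rho n$. By Chebyshev's inequality, it is below $\alpha n$ with probability at most $1/(n\gamma^2)$.

Otherwise Lemma 2 applies with $y=y_0$ and $g=\gamma/(2(\rho_\ell-\rho_{\ell+1}))$. Since $\rho_\ell-\rho_{\ell+1}\le1/4$, we have $g\ge2\gamma$. Adding the two failure probabilities proves the theorem. ∎

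## C Proof of Theorem 2

By Lemma 1 with $k=1$, both $1+s_\ell$ and $1-s_\ell$ are probability densities on $[0,1]$. The second vanishes on $(0,\rho_\ell)$. We use the first for distances within a class and the second for distances between classes. The next lemma shows that small components of $G$ cannot reveal which is which.

**Lemma 3 (Hidden label).** *Let $y_0,\dots,y_n$ be uniform signs, let $G$ be a random graph on $[n]$ with edge probability $p$, and let $A\subseteq[n]$ contain each element with probability $\delta$, all independently. Given these, let $V_i$, $i\in A$, be independent with densities $1+y_0y_is_\ell$.*

*An observer sees $O=(y_1,\dots,y_n,G,A)$ and the sign of $V_a-V_b$ for every edge of the induced graph $G[A]$. The observer may also see side information that is independent of $(y_0,V)$ given $O$. Then any guess of $y_0$ is wrong with probability at least*
$$\tfrac12\big(1-\delta n(e\delta np)^\ell\big).$$

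*Proof.* For distinct $a_1,\dots,a_k\in A$ with $k\le\ell$,
$$\mathbb P[V_{a_1}<\dots<V_{a_k}\mid O,y_0]=\sum_{J\subseteq[k]}y_0^{|J|}\prod_{i\in J}y_{a_i}\int_{0<u_1<\dots<u_k<1}\prod_{i\in J}s_\ell(u_i)\,du.$$
By Lemma 1, the terms with $|J|$ odd vanish. So this probability does not depend on $y_0$.

Let $E$ be the event that every component of $G[A]$ has at most $\ell$ vertices. It is determined by $O$, which is independent of $y_0$. The orderings within different components are conditionally independent. On $E$, everything the observer sees therefore has the same conditional law for both values of $y_0$, and the error is $1/2$.

If $E$ fails, then $G[A]$ contains a tree with $\ell$ edges. By (6), this has probability at most $|\mathcal T_\ell|\,\delta^{\ell+1}p^\ell\le\delta n(e\delta np)^\ell$. ∎

*Proof of Theorem 2.* Fix a learner, $n$ and $p$. We may assume $\varepsilon<1$. We may also assume $\nu=0$, since noise can be simulated.

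**Finite Euclidean spaces.** In both claims, $\mathcal D$ is uniform on points $1,\dots,N$ carrying independent uniform labels $Y_v$. We will choose random symmetric numbers $D_{vw}\in[0,3]$ and set $d(v,w)=1+\eta D_{vw}$ for $v\ne w$.

This metric is Euclidean if $\eta>0$ is small enough in terms of $N$. Indeed, consider the matrix with entries
$$\tfrac12\big(d(v,N)^2+d(w,N)^2-d(v,w)^2\big),\qquad v,w<N.$$
At $\eta=0$ it has ones on the diagonal and $1/2$ elsewhere, so it is positive definite. For small $\eta$ it remains positive definite, and is thus a Gram matrix.

The worst-case error over pure distributions is at least the average error over our random distribution, minus the probability that this distribution is not $\rho$-pure. We bound both quantities.

**First claim.** Let $f(u)=s_\ell(u/\delta)$ on $[0,\delta]$ and $f(u)=0$ on $(\delta,1]$. Given the labels, draw the $D_{vw}$ independently with densities $1+Y_vY_wf$ on $[0,1]$. Then mark each pair independently with a small probability $\lambda>0$. For marked pairs with equal labels, redraw $D_{vw}$ uniformly from $[0,\rho]$.

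Since $f=1$ on $(0,\rho)$, almost surely every pair with $D_{vw}\le\rho$ has equal labels. For fixed $v$ and given $Y_v$, the events $\{D_{vw}\le\rho\}$, $w\ne v$, are independent. Each has probability
$$\tfrac12\big(2\rho(1-\lambda)+\lambda\big)=\rho+\lambda(\tfrac12-\rho)>\rho.$$
By Hoeffding's inequality and a union bound over $v$, the distribution is $\rho$-pure with probability tending to $1$ as $N\to\infty$.

Now draw the $n+1$ examples. With probability at least $1-(n+1)^2(\lambda+1/N)$, they are distinct and no pair of them is marked. Condition on this event, and index the variables $D$ by the examples. Put
$$A=\{i:D_{0i}\le\delta\},\qquad V_i=D_{0i}/\delta\quad(i\in A).$$
These variables have the law described in Lemma 3.

As side information, take all $D_{ij}$ with $i,j\ge1$, and all $D_{0i}$ with $i\notin A$. The latter are uniform on $(\delta,1]$ whatever the labels, so the independence condition holds. The observer can now simulate the learner's whole input. The conditional error is therefore at least $(1-\varepsilon)/2$. Let $N\to\infty$ and then $\lambda\to0$.

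**Second claim.** There is nothing to prove if $\delta=1$. Otherwise fix $\delta'\in(\delta,1)$, and declare each point a *hub* independently with probability $\delta'$. Given the labels, draw for each pair, independently, a variable $U_{vw}$ with density $1+Y_vY_ws_\ell$ and a uniform variable $W_{vw}\in[0,1]$. Set
$$D_{vw}=D_{wv}=\begin{cases}W_{vw}&\text{if $v,w$ are hubs with equal labels,}\\ 1+(v-1+U_{vw})/N&\text{if $w$ is a hub and $v$ is not,}\\ 2+W_{vw}&\text{for all remaining pairs.}\end{cases}$$

Around a hub $v$, take the ball given by $D_{vw}\le1$. Around any other point $v$, take the ball given by $D_{vw}\le1+(v-1+\rho_\ell)/N$. Almost surely these balls contain only the label $Y_v$. Given the label and status of $v$, the other points belong to its ball independently, with probability $\delta'/2$ in the first case and $\delta'\rho_\ell$ in the second. Both numbers exceed $\rho$. As before, the distribution is $\rho$-pure with probability tending to $1$.

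Condition on the examples being distinct points $v_0,\dots,v_n$ with $v_0$ not a hub. The probability of this event tends to $1-\delta'$. Let $A$ be the set of training examples that are hubs, and let $V_i=U_{v_0v_i}$ for $i\in A$. As side information, take $v_0,\dots,v_n$, all the variables $W$, and all $U_{v_iv_j}$ with $i,j\ge1$. Lemma 3 applies with $\delta'$ in place of $\delta$.

The observer knows all training distances and can reproduce every answer involving $x_0$:

- Seen from $x_0$, hubs precede the other examples. Hubs are ordered by $V$, and the others by $W$.
- Seen from a hub, the value of $D$ for $x_0$ lies between $1+(v_0-1)/N$ and $1+v_0/N$. The observer knows this interval, and no other example falls in it.
- Seen from any other training example, the value of $D$ for $x_0$ is determined by $W$.

The conditional error is thus at least $\frac12(1-\delta'n(e\delta'np)^\ell)$. Let $N\to\infty$ and then $\delta'\downarrow\delta$. ∎

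## D Proof of Example 1

A triplet classifier is attached to one pair of references. It outputs a set of labels determined by the answer for that pair, and abstains if there is no answer. A weighted vote returns the label with the larger total weight, breaking ties independently of $x_0$.

Suppose two references differ in their first coordinate. Then the nearer one to $(2\sigma_1,\sigma_2)$ is determined by $\sigma_1$. If they differ only in the second coordinate, it is determined by $\sigma_2$. If they coincide, the answer is constant.

Condition on the learned classifier, on which test questions are answered, and on which answers are wrong. All of this is independent of $x_0$. The weight of label $+1$ minus that of label $-1$ then has the form $F=b+w_1\sigma_1+w_2\sigma_2$. The four values of $\sigma_1\sigma_2F$ sum to zero. Either one of them is negative, giving error at least $1/4$, or all vanish, giving error $1/2$. ∎

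## E Proof of Theorem 4

**First claim.** Take $\ell=\lfloor\log K\rfloor-1\ge1$. By (1), $\rho_\ell\ge1/\log^2K\ge\rho$. So Theorem 2 applies, with $\delta n=K/\rho_\ell\le K\log^2K$. If $\omega\le e^{-3}$, then $e\delta np\le e^{-2}$. Since $\ell\ge\log K-2$,
$$\varepsilon\le K\log^2K\cdot e^{-2\ell}\le\frac{e^4\log^2K}K.$$
The claim follows because $e^4/2<28$.

**Second claim.** Set
$$\beta=\frac1{2\log(2880/\kappa^2)},\qquad\ell=\lfloor\beta\log K\rfloor,\qquad n'=\frac K{4\rho_\ell}.$$
By enlarging $C$, we may assume that $K$ and $\omega$ exceed constants depending only on $\nu$. Then $\ell\ge1$, and (1) gives
$$8K\le\frac{\beta^2}{\pi^2}K\log^2K\le n'\le K\log^2K\le n,\qquad pn'\ge\frac{\beta^2\omega}{\pi^2}\ge16.$$
Starting from $S=[n]$, run halving rounds while $|S|>n'$. Then run TreeVote of order $\ell$ on $S$.

Call the $\lceil K/2\rceil$ nearest training examples *good*. By the Chernoff bound, they all lie in the pure ball around $x_0$, except with probability $e^{-K/8}$. Fix examples for which this holds.

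Every question used in a round involves a pivot, and pivots are then discarded. Each round, as well as the final vote, therefore uses answers that are independent of the past.

*One round.* Let $z=|S|>n'$. Then $z\ge pz\ge16$ and $h\le2\sqrt{z/p}\le z/2$, so the round is well defined. For $a\in S$, put
$$r_a=\frac{|\{b\in S:b\prec a\}|}{z-1}.$$
Given that $a$ is not a pivot, its score has mean $r_a$. By the law of total variance, its variance is at most
$$\frac1{hp\kappa^2}+\frac1{4h}\le\frac2{\kappa^2\sqrt{pz}}.$$
Call $a$ *inaccurate* if it is not a pivot and its score differs from $r_a$ by at least $1/8$. By Chebyshev's inequality, this has probability at most $\zeta=128/(\kappa^2\sqrt{pz})$. By Markov's inequality, more than $z/16$ examples are inaccurate with probability at most $16\zeta$.

Suppose that at most $z/16$ are inaccurate. Any other non-pivot $a$ with score below $1/4$ has $r_a<3/8$, and there are at most $3z/8+1\le7z/16$ such examples. So at most $z/2$ scores are below $1/4$, and all examples with such scores are kept.

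A good example in $S$ has $r_a\le K/z\le1/8$. Unless it is a pivot or inaccurate, its score is below $1/4$. It is therefore lost in this round with probability at most
$$\frac hz+17\zeta\le\frac{2178}{\kappa^2\sqrt{pz}}.$$

*All rounds.* The successive sizes $z$ exceed $n'$, and each is at least twice the next. Summing the geometric series, a given good example is lost with probability at most $7500/(\kappa^2\sqrt{pn'})$. By Markov's inequality, at least $K/4$ good examples survive, except with probability
$$\frac{15000}{\kappa^2\sqrt{pn'}}\le\frac{15000\,\pi}{\kappa^2\beta\sqrt\omega}.$$

*The final vote.* The final set has size $z\in[n'/3,n']$, so $pz\ge1$. Suppose that at least $K/4$ good examples survive. They are the nearest elements of the set, and $K/4=\rho_\ell n'\ge\rho_\ell z$. Lemma 2 with $g=1$ bounds the error by
$$\frac{28}z\Big(\frac{2880}{\kappa^2}\Big)^\ell\le\frac{112}K\sqrt K=\frac{112}{\sqrt K}.$$
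Adding the three failure probabilities gives the bound $C(\omega^{-1/2}+K^{-1/2})$. ∎
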